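# Analysis of an Optimal Learning Algorithm for Budget Pacing in Changing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how evenly an advertising budget can be spent when the cost of bidding is hidden and changes arbitrarily over time. The bidder sees only what each period cost. Suppose the elasticity of cost varies within a factor $K$, and the cost function drifts by a total of $V\ge1$ over $T$ periods. We prove that the optimal cumulative pacing error is
$$\Theta\Big(V\cdot\min\Big\{\sqrt K,\ \frac{\log K\,\log T}{\log\log T}\Big\}\Big)$$
whenever $K$ exceeds an absolute constant and $V\log K\le T^{0.99}$. The algorithm is deterministic and does not know $V$. The lower bound holds for randomized algorithms in first-price auctions.

The same algorithm jointly paces $n$ competing campaigns, at the cost of a factor polynomial in $n$. In particular, a platform can follow the pacing equilibrium of a changing first-price market from spend reports alone. Its total violation is within a $\mathrm{poly}(n)$ and polylogarithmic factor of one plus the market's own variation.

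## 1 Introduction

Most display advertising is bought by software that converts a daily budget into a stream of bids. This software does not know what a bid will cost. Competitors come and go, traffic shifts, and exchanges revise their rules. A small increase in the bid may buy almost nothing at one price and overtake a large competitor at another.

We take the viewpoint of a demand-side platform (DSP) that manages one or more campaigns. It has two objectives:

- **Spend on schedule:** each campaign should be close to its target in each period, and not only on average.
- **Follow the market:** a small change in the market should cause only a small amount of misspending.

Hajiaghayi and Springer [13] posed this problem for a latent, possibly changing, cost function. They studied the rule that multiplies the bid by the ratio of desired to actual spend. For a fixed cost $Cb^k$, they found that the rule is stable when $0<k<2$ and oscillates for larger $k$. Their analysis leaves open what any rule can guarantee when the cost is both steep and changing.

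There are two obvious repairs. Damping the update restores stability, but the error then grows linearly with the steepness. Restarting a binary search whenever the error exceeds a tolerance handles steepness, but the resulting bound has order $\sqrt{VT}$, up to logarithms. We show that both losses can be avoided at once.

### 1.1 Main Ideas

Our algorithm corrects its bids in cautious steps. It also learns which bids are dangerous, separately for each magnitude of error. Knowledge about errors of size $h$ stays valid until the market has drifted by an amount proportional to $h$, so the drift pays for relearning it.

With several campaigns, the well-paced bid vectors need not form a convex set. We show that they are nevertheless described, approximately, by bounds on the ratios of pairs of bids. Such bounds can be learned with few mistakes.

Informally, our results are as follows.

- One efficient algorithm paces $n$ competing campaigns with error linear in the drift and logarithmic in both steepness and horizon (Theorem 3.5). A simpler setting of it has error $O(n^{7/2}\sqrt K\,V)$ on every horizon (Theorem 3.1).
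- For a single campaign, and hence for any fixed number, no algorithm improves on the better of these bounds by more than a constant. This includes the $\log\log$ factor (Theorem 3.7).
- The algorithm tracks the pacing equilibrium of a changing first-price market, with no lower bound assumed on how costs respond to bids (Theorem 4.1).

Section 2 gives the model and earlier work. Section 3 presents the algorithm and both bounds, and Section 4 applies them to budgets and bid caps. Two proofs appear in the appendix.

## 2 Background and Related Work

### 2.1 Problem Statement

There are $n$ campaigns and $T$ periods. In period $t$ the DSP chooses $x_t\in\mathbb R^n$, the logarithms of its base bids, up to a choice of origin and unit. It then observes only the *gap* $g_t(x_t)\in\mathbb R^n$. Entry $i$ is positive if campaign $i$ overspent and negative if it underspent.

For a set $A$ of indices, let $1_A$ be its indicator vector and let $v_A=\sum_{i\in A}v_i$. For $K\ge1$, a gap function $g$ is **$K$-regular** if:

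- **(A1)** $g_i$ is nonincreasing in $x_k$ for $k\ne i$.
- **(A2)** $\sum_i g_i$ is nondecreasing in every $x_k$.
- **(A3)** $g_i(x+s\mathbf 1)$ is nondecreasing in $s$.
- **(A4)** $s\le g_A(x+s1_A)-g_A(x)\le Ks$ for all $x$, all $s\ge0$ and all nonempty $A$.

Let $\|v\|=\max\{\sum_i v_i^+,\sum_i v_i^-\}$, the larger of total overspending and total underspending. The **pacing error** and the **drift** are
$$E=\sum_{t=1}^T\min\{1,\|g_t(x_t)\|\},\qquad V=\|g_1(0)\|+\sum_{t=2}^T\sup_x\|g_t(x)-g_{t-1}(x)\|.$$
We call the $t$-th terms of these sums the loss and the drift of period $t$. The cap on the loss models a guard rail on spending, and the gap itself is observed uncapped. The DSP knows $K$. The sequence of $K$-regular functions is otherwise arbitrary.

**One campaign.** Let $f_t(b)$ be the cost of bid $b$, and let $\rho_t$ be the target, for instance $B/T$ for a budget $B$. Suppose the elasticity $d\ln f_t/d\ln b$ lies in $[k_{\min},k_{\max}]$ with $k_{\min}>0$. Given an initial bid $b_0$, take $x=k_{\min}\ln(b/b_0)$ and $g_t=\ln(f_t/\rho_t)$. This is $K$-regular with $K=k_{\max}/k_{\min}$. It covers the increasing monomials of [13] and their positive combinations.

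**Several campaigns.** Suppose the DSP forwards its campaigns' highest bid on each impression. The exchange then charges any nonnegative, nondecreasing function of that bid. Take $g_t$ to be spend minus target.

A campaign can only lose impressions when another raises its bid, which gives (A1). The total charge depends monotonically on the highest bid, which gives (A2). A common rescaling does not change which campaign is forwarded, which gives (A3). A platform running first-price auctions with reserves is a special case. Section 4.2 replaces (A4) by a Lipschitz bound in this setting.

### 2.2 Related Work

Our starting point is Hajiaghayi and Springer [13]. With the target held fixed, their rule has the form $x_{t+1}=x_t-\alpha g_t(x_t)$. No gain $\alpha>0$ works well on all $K$-regular functions. If $\alpha\ge2/K$, the loss on $g(x)=Kx+1$ equals one forever. If $\alpha<2/K$, the error on $g(x)=x+1$ is $\Omega(\min\{K,T\})$. Both instances have $V=1$.

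The closest result on changing markets is that of Cheung, Hoefer and Nakhe [8]. They bound the misspending of tâtonnement by the drift divided by its contraction rate. Their process is decentralized, but its step size must shrink inversely with the elasticity. Hadiji, Sachs and Guzmán [12] likewise track variational inequalities through contraction. We use a central controller and obtain logarithmic dependence on the elasticity.

Gaitonde et al. [11] bound the regret of gradient pacing against the sequence of perfectly pacing bids. They handle noisy single-auction feedback, with bounds polynomial in $T$, so their results and ours are not directly comparable. Braverman et al. [6] compete with pacing experts under full information. Paes Leme et al. [20] track a moving scalar from binary feedback. Their symmetric loss is distance to the target, and converting it to spending error costs a factor $K$. Our measure of drift follows Besbes, Gur and Zeevi [4].

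For fixed markets, Borgs et al. [5] and Afiouni and Kroer [1, 2] prove convergence of spend-based dynamics. Bei, Garg and Hoefer [3] find equilibria of unknown gross-substitutes markets with logarithmic dependence on steepness. Their queries are free, whereas each of ours spends real money. To our knowledge, no earlier bound on pacing error is linear in the drift and polylogarithmic in both steepness and horizon, even for one campaign.

We borrow several tools. Splitting coordinates at a large gap comes from matrix scaling [16] and market algorithms [3]. Cautious line search comes from Kleinberg and Leighton [15]. Our learner is Littlestone's Winnow [17], stored implicitly as by Maass and Warmuth [18], with an unequal trade between the two kinds of mistake as in [14]. Keeping several scales of tolerance to drift also appears in contextual pricing [10]. Lemma 3.4 builds on the lattice structure of first-price pacing [1, 9] and resembles the description of L-convex sets by difference constraints [19]. We prove everything that we use.

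## 3 Optimal Bidding

We first describe the algorithm, then bound its error, and finally show that the bound cannot be improved.

It is convenient to add a dummy campaign $0$, which represents the outside market. For $x\in\mathbb R^{n+1}$, evaluate $g$ at $(x_1-x_0,\dots,x_n-x_0)$ and put $g_0=-\sum_{i\ge1}g_i$. The entries of $g$ now sum to zero, and $g$ is unchanged by *translation*, meaning the addition of one constant to every coordinate. Conditions (A1)–(A3) become the single condition
$$g_i\text{ is nonincreasing in }x_k\quad\text{for all distinct }i,k\in\{0,\dots,n\}.\tag{1}$$
By taking complements, (A4) holds for every nonempty proper subset of $\{0,\dots,n\}$.

We use this form throughout Section 3. For zero-sum vectors, $\|v\|=\max_A|v_A|$. The Euclidean norm $|v|$ satisfies $|v|\le\sqrt2\,\|v\|$ and $\|v\|\le\sqrt n\,|v|$.

### 3.1 Pacing Algorithm

The algorithm has integer parameters $\beta\ge2$ and $J\ge0$. It works in phases. Each phase raises the bids of the campaigns that are furthest behind.

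The search is supervised by $J$ **guards**. Guard $j$ is responsible for losses in $(h_j,2h_j]$. Set
$$h_j=2^{-j},\qquad a_j=\frac{h_j}{4n^2},\qquad m=\lceil\log_\beta(8n^3K)\rceil,\qquad Q=2n^2m.$$

A guard stores an anchor $z$ and a weight for each **fence** $(i,k,q)$, where $i\ne k$ are campaigns and $1\le q\le4nK$ is an integer. A point $p$ *touches* this fence of guard $j$ if
$$(p_i-p_k)-(z_i-z_k)\ge q\,a_j/K.$$
It *crosses* the fence if the inequality is strict. The guard *raises an alarm* at $p$ if the fences touched by $p$ have total weight at least one. There are three operations:

- **Reset at $p$:** set $z=p$ and give every fence weight $1/(8n^3K)$. The total weight is then at most one.
- **Erase at $p$:** set the weight of every fence touched by $p$ to zero.
- **Promote at $p$:** multiply the weight of every fence crossed by $p$ by $\beta$.

**Algorithm 1: Guarded Pacing.** Play $x=0$ and let $v$ be the observed gap. Then repeat the following phase until the horizon ends.

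1. Put $\epsilon=\|v\|$. Sort the entries of $v$. Let $\gamma$ be the largest difference between consecutive entries, and let $A$ be the indices below that difference.
2. Guard $j$ is *on duty* in this phase if $2\beta\epsilon\le a_j$. Reset at $x$ every on-duty guard that has never been reset, or has had more than $Q$ promotions since its last reset.
3. Set $\ell=0$, $r=\gamma$ and $\sigma=\gamma/\beta$. While $r-\ell>\gamma/(6K)$:
   - Every on-duty guard erases at $x+\ell1_A$.
   - Let $s$ be the least number in $[\ell,\min\{\ell+\sigma,r\}]$ for which an on-duty guard raises an alarm at $x+s1_A$. If there is none, let $s=\min\{\ell+\sigma,r\}$.
   - Play $p=x+s1_A$, observe the gap $u$, and put $\phi=u_A-v_A$. Exactly one case applies.
     - *Hit* ($\gamma/3\le\phi\le2\gamma/3$): set $(x,v)=(p,u)$ and start the next phase.
     - *Overshoot* ($\phi>2\gamma/3$): set $r=s$ and divide $\sigma$ by $\beta$. If an on-duty guard is responsible for the loss $\min\{1,\|u\|\}$, it promotes at $p$.
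     - *Undershoot* ($\phi<\gamma/3$ and $\|u\|\le2\epsilon$): set $\ell=s$.
     - *Surprise* ($\phi<\gamma/3$ and $\|u\|>2\epsilon$): leave the loop.
4. *Replay* $x$, let $v$ be the observed gap, and start the next phase.

If $v=0$, the loop is skipped and the phase is a single replay. Table 1 summarizes the guarantees.

| Method | Pacing error |
|---|---|
| Any fixed gain, $V=1$ | $\Omega(\min\{K,T\})$ |
| Algorithm 1 without guards | $O(n^{7/2}\sqrt K\,V)$ |
| Algorithm 1 with $\beta=J=\lceil\log_2T\rceil$ | $O\big(n^6(1+V)\log T\,(1+\frac{\log K}{\log\log T})\big)$ |
| Best possible, $n=1$ | $\Theta\big(V\min\{\sqrt K,\ \Lambda\log K/\log\Lambda\}\big)$ |

*Table 1: Summary of results. The last row uses $\Lambda=\log_2\frac{T}{V\log_2K}$ and holds in the range of Theorem 3.7.*

### 3.2 Pacing Without Guards

As a warm-up, we turn the guards off.

**Theorem 3.1.** *With $J=0$ and $\beta=\lceil\sqrt{6K}\rceil$, Algorithm 1 satisfies $\sum_t\|g_t(x_t)\|=O(n^{7/2}\sqrt K\,V)$.*

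We need two lemmas. The first describes how gaps respond to bids.

**Lemma 3.2.** *Let $g$ be $K$-regular.*

*(a) For a nonempty proper set $A$ and $s\ge0$, the vector $w=g(x+s1_A)-g(x)$ is nonnegative on $A$ and nonpositive elsewhere. Hence $\|w\|=w_A\in[s,Ks]$, and $g$ is continuous.*

*(b) For all $y,z,i,k$, we have $(y_i-y_k)-(z_i-z_k)\le n\|g(y)-g(z)\|$.*

*Proof.* (a) The sign off $A$ follows from (1). The sign on $A$ also follows from (1), since raising $A$ is a translate of lowering its complement. Now apply (A4). Taking $A$ to be a singleton gives continuity.

(b) Let $d=y-z$, and assume $d_i>d_k$. Two consecutive sorted entries of $d$ differ by some $s\ge(d_i-d_k)/n$. Let $A$ be the indices above this difference. Translate $y$ so that $d\ge s$ on $A$ and $d\le0$ elsewhere.

We pass from $z+s1_A$ to $y$ by raising coordinates in $A$ and lowering the others. By (1), neither move decreases $g_A=-g_{A^c}$. Thus $\|g(y)-g(z)\|\ge g_A(y)-g_A(z)\ge s$. ∎

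The second lemma holds for all $\beta$ and $J$, and is proved in Appendix A.1. Write $\Delta$ for the total drift of the periods in a phase.

**Lemma 3.3.**

*(a) A phase has at most $m_0=\lceil\log_\beta 6K\rceil\le m$ overshoots. It has at most $\beta m_0$ undershoots at which no on-duty guard raises an alarm.*

*(b) A hit, surprise or replay has gap of norm at most $3\epsilon+2\Delta$. An overshoot has gap of norm at most $(2+2K/\beta)\epsilon+2\Delta$.*

*(c) The sum of $\epsilon$ over all phases is at most $54n^{7/2}V$.*

*Proof of Theorem 3.1.* Here $m_0\le2$. A phase has at most two overshoots, at most $2\beta$ undershoots, and at most two other periods. By Lemma 3.3(b), the norms of its gaps sum to $O(\sqrt K\epsilon+\Delta)$. Sum over phases using Lemma 3.3(c). The first period contributes at most $V$. ∎

### 3.3 Shape of the Well-Paced Bids

To improve on $\sqrt K$, the algorithm must avoid repeating expensive overshoots. It searches in exponentially many directions, from base points that keep moving. The next lemma shows that $n(n+1)$ numbers nevertheless describe a safe region.

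**Lemma 3.4.** *Let $g$ be $K$-regular and let $c,\eta\ge0$. Suppose that for every ordered pair $i\ne k$ there is a point $y^{ik}$ with*
$$\|g(y^{ik})\|\le c\qquad\text{and}\qquad p_i-p_k\le y^{ik}_i-y^{ik}_k+\eta.$$
*Then $\|g(p)\|\le n(nc+K\eta)$.*

*Proof.* Fix $i$ and let $p'=p-\eta1_{\{i\}}$. Translate each $y^{ik}$ so that its $i$-th coordinate is $p'_i$. Then $y^{ik}_k\le p'_k$. Let $y$ be the coordinatewise minimum of the points $y^{ik}$ over $k\ne i$. We have $y\le p'$ and $y_i=p'_i$, so (1) gives $g_i(p')\le g_i(y)$.

For each $l\ne i$, some $y^{ik}\ge y$ agrees with $y$ in coordinate $l$. Hence $g_l(y)\ge g_l(y^{ik})\ge-c$. The entries of $g(y)$ sum to zero, so $g_i(y)\le nc$.

By (A4), $g_i(p)\le nc+K\eta$. This holds for every $i$, and at most $n$ entries of $g(p)$ are positive. ∎

### 3.4 Pacing Error Bound

We can now state the main upper bound.

**Theorem 3.5.** *For every sequence of $K$-regular gap functions, Algorithm 1 satisfies*
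$$E\le T2^{-J}+O\big(n^6(\beta+J)(1+\log_\beta K)(1+V)\big).$$
*In particular, for $T\ge16$, the choice $\beta=J=\lceil\log_2T\rceil$ gives*
$$E=O\Big(n^6(1+V)\log T\,\Big(1+\frac{\log K}{\log\log T}\Big)\Big).$$

The algorithm is deterministic, so the bound also holds when the market reacts to its bids.

A *lifetime* of a guard runs from one of its resets to the next, or to the horizon. The following lemma shows that each lifetime is cheap, and that only drift can end it.

**Lemma 3.6.** *In a lifetime of guard $j$:*

*(a) There are at most $2Q$ promotions, and the total weight erased is at most $1+2Q\beta$.*

*(b) If there are more than $Q$ promotions, the total drift during the lifetime exceeds $a_j$.*

*Proof.* We first claim that whenever a point $p$ is played in step 3, the fences of an on-duty guard that $p$ crosses have total weight less than one.

After erasing, there is no alarm at $x+\ell1_A$. There are finitely many fences and touching is a closed condition, so the set of alarm points is closed. Thus $s$ is well defined and $s>\ell$. Every fence crossed at $s$ is touched at all slightly smaller values, where there is no alarm. This proves the claim.

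(a) After step 2, an on-duty guard has had at most $Q$ promotions. A phase adds at most $m\le Q$. By the claim, each promotion adds less than $\beta$ to the total weight, which starts at no more than one.

(b) Write $a=a_j$ and $\eta=a/K$. Let $G$ be the gap function of the period just before the reset, so that $\|G(z)\|\le a$. Suppose the drift during the lifetime is at most $a$. Then every gap function in the lifetime is uniformly within $a$ of $G$. Define
$$S=\{y:\|G(y)\|\le2a\},\qquad d_{ik}=\max_{y\in S}\big[(y_i-y_k)-(z_i-z_k)\big].$$
The set $S$ contains $z$. By Lemma 3.2, it is compact up to translation and $0\le d_{ik}\le3na$. For each ordered pair, call $(i,k,\lfloor d_{ik}/\eta\rfloor+1)$ a *true* fence. Its last index is at most $3nK+1\le4nK$, so the guard does store it.

The guard erases only at points whose gap was observed to have norm at most $2\epsilon\le a$, either during the lifetime or in the period just before it. These points lie in $S$ and touch no true fence. So true fences are never erased.

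Now suppose $p$ crosses no true fence. Then $(p_i-p_k)-(z_i-z_k)\le d_{ik}+\eta$ for every pair. Lemma 3.4 gives
$$\|G(p)\|\le n(2na+a)\le3n^2a.$$
The loss at $p$ is therefore at most $4n^2a=h_j$, and guard $j$ does not promote there.

It follows that every promotion multiplies the weight of some true fence by $\beta$. By the claim, that weight was less than one beforehand. It started at $1/(8n^3K)$, so each true fence is promoted at most $m$ times. There are thus at most $n(n+1)m\le Q$ promotions. ∎

*Proof of Theorem 3.5.* We charge each period after the first to a guard, to its phase, or to the horizon.

*Charges to guards.* Guard $j$ pays for each period in which it promotes, at a cost of at most $2h_j$. It also pays for each undershoot at which it is on duty and raises an alarm, unless that is the last pass through the loop in the phase. Such an undershoot costs at most $2\epsilon\le a_j/\beta$, and the next pass erases weight at least one. By Lemma 3.6(a), one lifetime costs at most
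$$4Qh_j+(1+2Q\beta)\,a_j/\beta\le5Qh_j.$$
By Lemma 3.6(b), guard $j$ has at most $1+V/a_j$ lifetimes. All guards together pay at most
$$\sum_{j=1}^J5Q(h_j+4n^2V)\le5Q(1+4n^2JV).$$

*Charges to phases.* A phase pays for its remaining undershoots. There are at most $\beta m+1$ of them, each costing at most $2\epsilon$. It also pays for its hit, surprise and replay, which together cost at most $6\epsilon+4\Delta$.

Finally, it pays for the overshoots whose responsible guard $j$ is off duty. There are at most $m$, and each costs at most $2h_j=8n^2a_j<16n^2\beta\epsilon$. So a phase pays $O(n^2\beta m\epsilon+\Delta)$. By Lemma 3.3(c), all phases together pay $O(n^{11/2}\beta mV)$.

*Charges to the horizon.* The only periods left are overshoots for which no guard is responsible. Each costs at most $2^{-J}$.

The first period costs at most $V$. Add these bounds and use $m=O(\sqrt n\,(1+\log_\beta K))$. ∎

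### 3.5 Unavoidable Loss to Drift

The proof above charges the same drift once for every guard. This may look wasteful, but a market can in fact use one unit of drift at many scales simultaneously.

**Theorem 3.7.** *Let $n=1$, $K\ge144$, $V\ge1$ and $\Lambda=\log_2\frac{T}{V\log_2K}\ge16$. Over $K$-regular sequences with drift at most $V$, the minimax expected pacing error is*
$$\Theta\Big(V\min\Big\{\sqrt K,\ \frac{\Lambda\log K}{\log\Lambda}\Big\}\Big).$$
*The lower bound holds for randomized algorithms against sequences fixed in advance.*

If $V\log_2K\le T^{0.99}$, then $\Lambda=\Theta(\log T)$. In that range, one of the two settings in Table 1 is optimal. It is selected by comparing $\log T$ with $\sqrt K$, without knowledge of $V$.

*Proof.* For the upper bound, use Theorem 3.1 if $\Lambda>\sqrt K$. Otherwise use Theorem 3.5 with $\beta=J=\lceil\Lambda\rceil$, noting that $T2^{-J}\le V\log_2K$.

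For the lower bound, we write $x$ and $g$ as scalars and construct a random sequence. Put
$$L=\Big\lfloor\min\Big\{\frac\Lambda4,\frac{\sqrt K}3\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac{K-1}L\Big\rfloor,\qquad\kappa=\Big\lfloor\frac{\ln(N/2)}{\ln(eL)}\Big\rfloor.$$
Then $L\ge4$ and $N\ge\max\{8L,2\sqrt K\}$. Hence $1\le\kappa\le\log_2K$ and $\kappa=\Omega(\log K/\log L)$. It suffices to force expected error $\Omega(VL\kappa)$.

*The market.* For each level $j=1,\dots,L$, let
$$H_j=4^{j-L-2},\qquad w_j=H_j/L,\qquad I_j=[w_j,2w_j).$$
Divide $I_j$ into $N$ equal cells. Let $R_{j,c}$ be the continuous function that is $0$ to the left of cell $c$, is $1$ to its right, and is linear across it.

A clock $\tau$ runs through the multiples of $H_1$ in $[0,\bar\tau)$, where $\bar\tau=\lfloor V\rfloor/4$. Level $j$ divides this interval into $\bar\tau/(4H_j)$ *cycles* of length $4H_j$. Each cycle has an independent, uniformly random hidden cell $\theta$. With $\tau_j=\tau\bmod4H_j$, define the *wall*
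$$W_j=\max\Big\{(H_j-|\tau_j-H_j|)^+\,R_{j,1},\ \ \min\{\tau_j,H_j,4H_j-\tau_j\}\,R_{j,\theta}\Big\}.$$
The wall first rises in a way that does not depend on $\theta$. The part to the left of $\theta$ then sinks, and finally the rest sinks.

Each clock value gives one period with gap function
$$g(x)=x+\max_jW_j(x).$$
When $\tau_j=2H_j$, we follow that period with a *test* of $L\kappa$ periods with gap function $g-3w_j$. At this clock value $\tau_i=0$ for every $i<j$. So all lower walls vanish, and no two levels are tested at the same clock value.

*Admissibility.* All slopes lie between $1$ and $1+LN\le K$, and $g_1(0)=0$.

A clock step changes every wall by at most $H_1$. This includes the start of a new cycle, where the wall is zero. So a clock step changes the maximum of the walls by at most $H_1$, and all clock steps contribute drift at most $\bar\tau$. The tests contribute at most
$$\sum_j\frac{\bar\tau}{4H_j}\cdot6w_j=\tfrac32\bar\tau.$$
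The total drift is thus at most $V$.

The number of periods is at most $V4^L(1+L\kappa)\le16^LV\log_2K\le T$. We keep the last function fixed for any remaining periods.

*The cost of one cycle.* Fix a cycle of level $j$, and write $H=H_j$ and $w=w_j$. Its *window* consists of its periods with $H\le\tau_j\le2H$, including tests. Apart from the cycle's own test, only tests of lower levels occur in the window. During the window:

1. A bid to the right of cell $\theta$ has gap at least $w+H-3w\ge H/2$.
2. In the cycle's own test, a bid $x$ to the left of cell $\theta$ has gap $x-3w\le-w$, because every wall vanishes there.
3. Outside that test, a bid in $I_j$ has gap at least $w-3w/4=w/4$.

Let $Z$ be the total loss of the window periods that belong to the cycle's own test or have their bid in $I_j$. Condition on the algorithm's randomness and on all other hidden cells.

Suppose $Z<H\kappa/4$. Missing cell $\theta$ throughout the test would cost at least $L\kappa w=H\kappa$. So the algorithm bids in that cell at some point in the window. Consider its bids in $I_j$ during the window before it first does so. By facts 1–3, there are fewer than $L\kappa$ of them, and fewer than $\kappa/2$ lie to the right of $\theta$. Record them as a string, writing $1$ for right and $0$ for left.

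This string determines $\theta$. Observations before the window do not depend on $\theta$, and neither do observations outside $I_j$. An observation in any other cell of $I_j$ depends only on which side of $\theta$ it lies. We can therefore simulate the algorithm from the string. Its first bid in $I_j$ during the window after the string is used up lies in cell $\theta$.

Append a $1$ to the string and pad it with zeros to length $L\kappa$. This encoding is injective and has at most $\kappa$ ones. So the number of cells $\theta$ with $Z<H\kappa/4$ is at most
$$\sum_{i\le\kappa}\binom{L\kappa}i\le(eL)^\kappa\le N/2.$$
Hence $\mathbb E[Z]\ge H\kappa/8$.

*Summing over cycles.* The intervals $I_j$ are disjoint. A period is therefore counted at most twice: once for the interval containing its bid, and once for its test. We obtain
$$\mathbb E[E]\ge\frac12\sum_{j=1}^L\frac{\bar\tau}{4H_j}\cdot\frac{H_j\kappa}8=\frac{\lfloor V\rfloor L\kappa}{256}.$$
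Some fixed choice of the hidden cells forces at least this expected error. ∎

These instances are first-price auctions. With target $\rho$, the cost $\rho\,e^{g_t(\ln b)}$ is $b$ times a bounded nondecreasing function of $b$, which is the volume won.

Adding campaigns with $g_i(x)=x_i$ gives a $(K+n-1)$-regular instance with the same drift and no smaller loss. So the rate is also optimal for each fixed $n$, once $K$ is sufficiently large.

## 4 Real-World Implementation

We now translate the bounds into statements about budgets and pacing equilibria.

### 4.1 Budgets and Guard Rails

Consider one campaign with budget $B$, target $\rho=B/T$ and gap $g_t=\ln(f_t/\rho)$. Suppose a guard rail limits the spend to $c_t=\min\{f_t(b_t),2\rho\}$, while the uncapped cost is still reported. Then
$$\tfrac12\rho\min\{1,|g_t(x_t)|\}\le|c_t-\rho|\le2\rho\min\{1,|g_t(x_t)|\}.$$
So Theorem 3.7 gives the minimax value of $\sum_t|c_t-B/T|$, in units of $B/T$.

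At every time, cumulative spend is within $2\rho E$ of the schedule. If the campaign stops when its budget runs out, it lasts at least $\lfloor T-2E\rfloor$ periods and leaves at most a fraction $2E/T$ unspent. A non-uniform schedule adds at most $\sum_t|\ln(\rho_t/\rho_{t-1})|$ to the drift.

### 4.2 Bid Caps and Pacing Equilibria

In a pacing market, campaign $i$ bids its values times a multiplier $b_i\in(0,1]$. It may be unable to spend its target even at $b_i=1$.

Let $f_t(b)\ge0$ be the vector of spends and $\rho_t\ge0$ the vector of targets. Assume that no campaign pays more than it bids, and choose units so that $f_{t,i}(b)\le b_i$, $\|f_t(b)\|_1\le1$ and $\|\rho_t\|_1\le1$. Define
$$\mathrm{viol}_t(b)=\sum_{i:\,b_i<1}|f_{t,i}(b)-\rho_{t,i}|+\sum_{i:\,b_i=1}(f_{t,i}(b)-\rho_{t,i})^+.$$
This vanishes exactly at a pacing equilibrium [1, 9]: no campaign overspends, and none is paced unnecessarily. The variation of the market is
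$$V_f=\sum_{t\ge2}\sup_b\big\|(f_t(b)-\rho_t)-(f_{t-1}(b)-\rho_{t-1})\big\|_1.$$

**Theorem 4.1.** *Let $T\ge16$ and $\lambda\ge1$. Suppose each map $x\mapsto f_t(e^x)$ satisfies (A1)–(A3) on $x\le0$ and is $\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. A deterministic algorithm that knows $\lambda$ and $T$, and observes only the spends and targets, achieves*
$$\sum_{t=1}^T\mathrm{viol}_t(b_t)=O\Big(n^6(1+V_f)\,\frac{\log T\,\log(n\lambda T)}{\log\log T}\Big).$$

The proof is in Appendix A.2.

Discontinuities caused by ties can be removed by perturbing the bids, as in [5]. Multiply each bid by an independent factor $e^{-\xi}$, with $\xi$ uniform on $[0,\omega]$. The expected spends still satisfy (A1)–(A3), and their variation does not increase. Two shifts of the uniform distribution on $[0,\omega]^n$ by $x$ and $y$ are within total variation distance $n\|x-y\|_\infty/\omega$, so we may take $\lambda=2n/\omega$. Since $\lambda$ enters only through its logarithm, $\omega$ can be any inverse polynomial in $T$.

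### 4.3 Noise and Running Time

Suppose the reported gap is $g_t(x_t)+\zeta_t$, for arbitrary errors $\zeta_t$. The algorithm then behaves as it would on the functions $g_t+\zeta_t$, which are still $K$-regular. The upper bounds hold with $V$ replaced by $V+2\sum_t\|\zeta_t\|$.

The fences need not be listed. For each pair $(i,k)$, every operation changes a prefix of the indices $q$. The weights therefore form $O(Q)$ constant blocks. After erasing, the touched weight is nondecreasing along the search ray. The first alarm can be found by a binary search over $q$ for each pair. Each period takes $\mathrm{poly}(n,J,\log K)$ arithmetic operations.

## 5 Conclusion

We have determined, up to constants, the cost of pacing a budget against a hidden and changing cost function. When the horizon is unrestricted, each unit of drift costs $\Theta(\sqrt K)$. When $\log T\le\sqrt K$ and $V\log K\le T^{0.99}$, it costs $\Theta(\log K\log T/\log\log T)$. The same rates hold for any fixed number of competing campaigns.

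Our results are theoretical and have three main limitations. The factor $n^6$ is unlikely to be optimal. The controller must see every campaign's spend. Noise is treated as drift, so we gain nothing from averaging it.

Condition (A1) also excludes second-price competition among the managed campaigns themselves. There, even finding an approximate equilibrium of a fixed market is PPAD-hard [7].

## A Omitted Proofs

### A.1 Proof of Lemma 3.3

**(a)** The inequality $r-\ell\le\beta\sigma$ holds initially and is preserved by every update. After $i$ overshoots it gives $r-\ell\le\gamma\beta^{-i}$. So the loop has at most $m_0$ overshoots, and it plays with at most $m_0$ values of $\sigma$. An undershoot without an alarm either advances $\ell$ by $\sigma$ or reaches $r$. There are at most $\beta$ of these for each value of $\sigma$.

**(b)** Let $G$ be the gap function of the period just before the phase, so $v=G(x)$. Every gap function in the phase is uniformly within $\Delta$ of $G$. In particular, a replay has gap of norm at most $\epsilon+\Delta$.

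The entries of $v$ sum to zero and span a range of at most $n\gamma$. Hence
$$\gamma\le2\epsilon,\qquad|v|\le\sqrt{n+1}\,n\gamma\le2n^{3/2}\gamma.\tag{2}$$
Assume $\gamma>0$, since otherwise the phase is a single replay. Let $\psi(s)=G_A(x+s1_A)-v_A$. By Lemma 3.2(a), every observation in the loop satisfies
$$|\phi-\psi(s)|\le\Delta,\qquad\|u\|\le\epsilon+\psi(s)+\Delta\le\epsilon+\phi+2\Delta.\tag{3}$$
Hits and surprises have $\phi\le2\gamma/3$, so their bound follows from (2) and (3).

Throughout the loop,
$$\psi(\ell)\le\gamma/3+\Delta,\qquad\psi(r)\ge2\gamma/3-\Delta.\tag{4}$$
This holds initially because $\psi(0)=0$ and $\psi(\gamma)\ge\gamma$, and it is preserved by (3). Therefore
$$\psi(s)\le\psi(\ell)+K\sigma\le\gamma/3+\Delta+K\gamma/\beta.$$
Together with (2) and (3), this gives the bound for overshoots.

**(c)** Let $v'$ be the gap with which the next phase starts. We claim that
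$$|v'|\le\Big(1-\frac1{18n^3}\Big)|v|+3\Delta.\tag{5}$$
This is immediate if $v=0$. Otherwise there are two cases.

*Case 1: the phase ends with a hit.* The function $\psi$ is continuous and increases from $0$ to infinity. Choose $s'\ge0$ with $\psi(s')=\phi$, and let $w=G(x+s'1_A)-v$.

By Lemma 3.2(a), $w$ is nonnegative on $A$ with sum $\phi$, and nonpositive elsewhere with sum $-\phi$. Every entry of $v$ in $A$ is at least $\gamma$ below every entry outside $A$. So $\langle v,w\rangle\le-\gamma\phi$ and $|w|^2\le2\phi^2$. Using (2),
$$|v+w|^2\le|v|^2-2\phi(\gamma-\phi)\le|v|^2-\tfrac49\gamma^2\le\Big(1-\frac1{9n^3}\Big)|v|^2.$$
Lemma 3.2(a) and (3) also give
$$\|v'-(v+w)\|\le\Delta+|\psi(s)-\psi(s')|\le2\Delta.$$
Since $2\sqrt2<3$, inequality (5) follows.

*Case 2: the phase ends with a replay.* We first show that $\Delta\ge\gamma/12$.

After a surprise, (3) gives $2\epsilon<\epsilon+\gamma/3+2\Delta$, and $\epsilon\ge\gamma/2$ by (2). Otherwise the loop ended with $r-\ell\le\gamma/(6K)$. Then (4) and (A4) give $\gamma/3-2\Delta\le\psi(r)-\psi(\ell)\le\gamma/6$. Either way, $\Delta\ge\gamma/12$.

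By (2), $|v|/(18n^3)\le\gamma/9\le\frac43\Delta$. Also $|v'|\le|v|+\sqrt2\,\Delta$. Since $\sqrt2+\frac43<3$, inequality (5) follows.

Summing (5) over the completed phases gives
$$\sum_{\text{phases}}|v|\le18n^3\Big(|g_1(0)|+3\sum_{\text{phases}}\Delta\Big)\le54n^3V,$$
where the left side includes a final incomplete phase. Finally, $\epsilon\le\sqrt n\,|v|$. ∎

### A.2 Proof of Theorem 4.1

For $x\in\mathbb R^n$, put $b(x)_i=e^{\min\{x_i,0\}}$. With $\mu=T^{-2}$, define
$$g_{t,i}(x)=f_{t,i}(b(x))-\rho_{t,i}+\lambda x_i^++\mu x_i.$$
The DSP evaluates $g_t(x)$ by playing $b(x)$. We drop the index $t$ and check regularity. Conditions (A1) and (A2) are inherited from $f$.

For (A3), let $s<s'$, $b=b(x+s\mathbf 1)$ and $b'=b(x+s'\mathbf 1)$. By splitting the interval $[s,s']$, it suffices to consider two cases.

*Case 1: $x_i+s'\le0$.* Then $b''=e^{-(s'-s)}b'$ satisfies $b''\le b$, with equality in coordinate $i$. Conditions (A1) and (A3) for $f$ give $f_i(b)\le f_i(b'')\le f_i(b')$.

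*Case 2: $x_i+s\ge0$.* The spend $f_i$ falls by at most $\lambda(s'-s)$. The term $\lambda x_i^+$ rises by exactly that amount.

Next, the map $s\mapsto f_A(b(x+s1_A))$ is nondecreasing, because total spend does not fall and spend outside $A$ does not rise. So $s\mapsto g_A(x+s1_A)$ has slopes between $\mu$ and $\lambda+n\lambda+n\mu\le3n\lambda$. Thus $x\mapsto g_t(x/\mu)$ is $K$-regular with $K=3n\lambda T^2$. The drift of this sequence is at most $1+V_f$. Run Algorithm 1 on it with $\beta=J=\lceil\log_2T\rceil$.

It remains to compare violations with gaps. We claim that campaign $i$ contributes at most $|g_i(x)|+1/T$ to $\mathrm{viol}(b(x))$.

- If $x_i\ge0$, then $(f_i-\rho_i)^+\le|g_i|$.
- If $x_i<0$ and $f_i\le\rho_i$, then $|f_i-\rho_i|\le|g_i|$.
- If $-T\le x_i<0$ and $f_i>\rho_i$, then $f_i-\rho_i\le|g_i|+1/T$.
- If $x_i<-T$ and $f_i>\rho_i$, then $f_i-\rho_i\le b_i\le e^{-T}\le1/T$.

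The violation is also at most $2$. Hence
$$\mathrm{viol}_t(b(x))\le2\min\{1,\|g_t(x)\|\}+n/T.$$
The total violation is at most $2E+n$, and Theorem 3.5 completes the proof. ∎
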